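# The Price of Cache Monotonicity in Fair Multi-tenant Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenants who share a cache expect that enlarging it will not slow any of them down. We ask how much fairness this expectation costs in the randomized model of ROBUS, where proportional fairness (PF) places each batch in the core.

If cached views are open to all tenants, the cost is exponential. On some batch with $N$ tenants, every monotone policy leaves a tenant with at most about $2^{-(N-1)}$ of her stand-alone utility at some cache size. Monotonicity therefore contradicts sharing incentive for $N\ge3$, with no efficiency requirement at all. A fraction $N^{-O(N)}$ is always attainable.

If the platform may throttle a tenant's access, we determine the best worst-case approximation to the core up to constants. It is $\Theta(N)$ for $N$ tenants, $\Theta(\log T)$ for $T$ cache sizes, and $\Theta(\log\log N)$ for 0/1 utilities. For PF, the last two bounds sharpen to $(1+o(1))\ln T$ and $(1+o(1))\ln\ln N$. The lower bounds use additive utilities and closely spaced cache sizes, and hold even when all sizes are known in advance.

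## 1. Introduction

Analytics clusters keep views in a memory cache that many tenants can read at once. Kunjir, Fain, Munagala and Babu [1] manage such a cache by drawing its contents from a lottery in every batch. They show that the proportionally fair lottery lies in the *core*: no group of tenants can do better with its proportional share of the probability.

Their opening example raises a second concern. An executive pays to double the cache and sees little benefit. Their guarantees treat one cache size at a time, so they do not even promise that an upgrade is harmless. The following example shows that this promise can be impossible to add.

**Tenants and views.** Three tenants query the four views in Table 1. The cache grows from 4 GB to 7 GB, so it always holds at most one view. The administrator makes two promises. Every tenant gets at least a third of what she could get alone (*sharing incentive*), and no upgrade lowers anyone's expected utility (*monotonicity*). We ignore terms of order $1/100$.

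| Tenant | View 0 (4 GB) | View 1 (5 GB) | View 2 (6 GB) | View 3 (7 GB) |
|---|---|---|---|---|
| Ops | 1 | $100$ | $100^2$ | $100^3$ |
| Ads | 1 | 0 | $100$ | 0 |
| Audit | 1 | 1 | 0 | 0 |

*Table 1: Utilities of cached views.*

**Scenario 1 (4 GB).** View 0 must be cached with probability at least $1/3$.

**Scenario 2 (5 GB).** Ops needs view 1 with probability $1/3$. Ads must not lose, so view 0 keeps its $1/3$. Audit benefits from both and now has utility $2/3$.

**Scenario 3 (6 GB).** Ops needs view 2 with probability $1/3$, which also benefits Ads.

**Scenario 4 (7 GB).** Ops needs $1/3$ on view 3, Ads must keep $1/3$ on view 2, and Audit must keep $2/3$ on views 0 and 1. The probabilities add up to $4/3$.

Here windfalls turn into obligations. A platform can avoid windfalls by *throttling*, that is, by serving some of a tenant's reads from disk although the view is cached [2]. This leads to our question.

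> *How close to the core can a policy stay, with or without throttling, if more cache must never hurt a tenant?*

### Our Contributions

- In Section 3, we show that without throttling the approximation factor for $N$ tenants is at least $2^{N-1}/N$, even for sharing incentive alone. We prove an upper bound of $N^{O(N)}$ for arbitrary utilities. For $T$ cache sizes and any number of tenants, the optimal factor for the core is exactly $T$.
- In Section 4.1, we show that throttling still leaves a factor of $\Omega(N)$ for the core. Up to a constant, rotating the cache among the tenants is then optimal.
- In Sections 4.2 and 4.3, we prove that the optimal throttled factor is $\Theta(\log T)$ for $T$ cache sizes, and $\Theta(\log\log N)$ for 0/1 utilities. We find the leading constants for PF.
- In Section 4.4, we compare a throttled policy with a cache that is $1+\epsilon$ times smaller. If extra views never reduce utility, the optimal factor is $\Theta(\log(1/\epsilon))$.

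The upper bounds are existence results, and we make no claim about running time.

## 2. Schedules and Fairness Properties

**Notation.** An instance has $N$ tenants, finitely many views with positive sizes, and cache sizes $C_0<\dots<C_{T-1}$. A *configuration* $S$ is a set of views. It gives tenant $i$ utility $U_i(S)\ge0$, with $U_i(\emptyset)=0$.

Let $Q_t$ be the set of configurations that fit in $C_t$, and let $U^*_{t,i}=\max_{S\in Q_t}U_i(S)$. An *allocation* on $Q_t$ is a nonnegative vector $x$ indexed by $Q_t$ with total mass $\|x\|\le1$. The cache is empty with the remaining probability. We write $U_i(x)=\sum_Sx(S)U_i(S)$.

**Definition 1.** A *schedule* specifies, for each $t$, an allocation $x_t$ on $Q_t$ and delivered utilities $u_{t,i}$. It is *open* if $u_{t,i}=U_i(x_t)$, as in [1]. A *throttled* schedule need only satisfy $0\le u_{t,i}\le U_i(x_t)$. A schedule is *monotone* if $u_{t,i}\le u_{t+1,i}$ for all $t$ and $i$.

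A policy defined for all cache sizes gives a schedule on every list of sizes. Conversely, a schedule on the list of all configuration sizes defines such a policy.

**Definition 2.** A schedule has each of the following properties if the stated condition holds for every $t$.

- **$\alpha$-SI:** $u_{t,i}\ge U^*_{t,i}/(\alpha N)$ for all $i$.
- **$\alpha$-core:** there is no nonempty group $G$ and allocation $y$ on $Q_t$ with $\|y\|\le|G|/N$ and $U_i(y)>\alpha u_{t,i}$ for all $i\in G$.
- **$\alpha$-PF:** $\sum_iU_i(S)/u_{t,i}\le\alpha N$ for all $S\in Q_t$, where $0/0=0$.

Applying the PF inequality to $Ny/|G|$ shows that $\alpha$-PF implies $\alpha$-core. Singleton groups show that $\alpha$-core implies $\alpha$-SI. For a single cache size, a 1-PF allocation exists [1, proof of Theorem 2].

The *core price* of a class of instances is the supremum, over the class, of the best $\alpha$ for which a monotone $\alpha$-core schedule exists. The *PF price* is defined in the same way and is at least as large. When we say *the price*, the statement holds for both.

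**Ladders.** A *ladder* has views $0,\dots,T-1$. View $s$ has size $T+s$, and $C_t=T+t$. At size $C_t$, any one of the views $0,\dots,t$ fits, and no two fit together. For a set $B$ of views, $x(B)$ denotes its total probability.

Our lower bounds use ladders with integer utilities. After a common rescaling, these are the I/O savings of [1] for suitable numbers of single-view queries. They can also be converted to 0/1 utilities.

**Lemma 1.** *A ladder with $n$ tenants and integer utilities at most $M$ can be converted to an instance with $nM$ tenants and 0/1 utilities. If the new instance has a monotone $\alpha$-PF (respectively, $\alpha$-core) schedule, then the ladder has a monotone $\alpha$-PF (respectively, $4\alpha$-core) schedule. This holds for both open and throttled schedules.*

*Proof.* Replace tenant $i$ by copies $(i,a)$ and view $s$ by copies $(s,b)$ of the same size, for $a,b\in\mathbb Z_M$. Still only one view fits. Tenant $(i,a)$ gets utility 1 from $(s,b)$ if $(a-b)\bmod M<U_i(s)$, and 0 otherwise.

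Each copy of $s$ gives the copies of $i$ total utility $U_i(s)$. Summing probabilities and delivered utilities over copies therefore gives a monotone schedule of the same kind for the ladder. In the other direction, spreading an allocation $y$ evenly over copies gives every copy of $i$ utility $U_i(y)/M$.

The PF claim follows from $\sum_a1/u_{t,(i,a)}\ge M^2/u_{t,i}$. For the core, suppose that $G$ and $y$ violate the $4\alpha$-core. At least half the copies of each $i\in G$ receive at most $2u_{t,i}/M$. These copies can afford $y/2$, which gives each of them more than $2\alpha u_{t,i}/M$. They violate the $\alpha$-core. ∎

## 3. Open Caches

### 3.1 A Binary Counter

We extend Table 1 so that each new tenant doubles the accumulated obligations. Fix $T\ge2$ and an integer $L\ge2$, and let $k=\lceil\log_2T\rceil$. The *counter* is a ladder with two kinds of tenants.

- A *clock tenant* gets utility $L^s$ from view $s$.
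- *Bit tenant* $j\in\{0,\dots,k-1\}$ gets $L^{\lfloor s/2^{j+1}\rfloor}$ from view $s$ if bit $j$ of $s$ is 0, and nothing otherwise.

For bit tenant $j$ we have $U^*_{t,j}=L^{\lfloor t/2^{j+1}\rfloor}$. Her best views at size $C_t$ are
$$B_j(t)=\{s\le t:\ \text{bit } j \text{ of } s \text{ is } 0,\ \lfloor s/2^{j+1}\rfloor=\lfloor t/2^{j+1}\rfloor\}.$$
All other available views are worse by a factor of at least $L$. So every allocation $x$ on $Q_t$ satisfies
$$x(B_j(t))\le U_j(x)/U^*_{t,j}\le x(B_j(t))+1/L.\tag{1}$$

Let $J(t)$ be the set of positions of the 1-bits of $t$. Call an interval *aligned* if it has the form $\{a2^m,\dots,(a+1)2^m-1\}$. For $j\in J(t)$, the set $B_j(t)$ is an aligned interval of length $2^j$. These intervals partition $\{0,\dots,t-1\}$.

**Theorem 1.** *In the counter with all $k$ bit tenants and at least one clock tenant, every monotone open schedule has a size $C_t$ at which each clock tenant gets at most a fraction $1/T+2/L$ of her stand-alone utility $L^t$.*

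*Proof.* Let $\gamma$ be the smallest such fraction over all $t$, and put $\delta=\gamma-2/L$. The clock's utility gives
$$x_t(t)\ge\gamma-1/L=\delta+1/L\qquad\text{for all }t.$$

Suppose $j\in J(t)$, and let $e<t$ be the last element of $B=B_j(t)$. Then $B_j(e)=B$ and $U^*_{e,j}=U^*_{t,j}$. Monotonicity for tenant $j$ and both sides of (1) give
$$x_t(B)\ge x_e(B)-1/L.\tag{2}$$

We claim that an aligned interval $I$ of length $2^m$ with last element $e$ satisfies $x_e(I)\ge2^m\delta+1/L$. The case $m=0$ was shown above. For $m>0$, the interval $I$ is the disjoint union of $\{e\}$ and $B_0(e),\dots,B_{m-1}(e)$. Induction and (2) give $x_e(B_j(e))\ge2^j\delta$ for each $j<m$. Summing proves the claim.

Finally take $t=T-1$. The claim and (2) give
$$1\ge\|x_t\|\ge\delta+\sum_{j\in J(t)}2^j\delta=T\delta.\qquad∎$$

**Corollary 1.** *Consider open schedules.*

1. *For $N\ge2$ and every $\alpha<2^{N-1}/N$, some instance with $N$ tenants has no monotone $\alpha$-SI schedule.*
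2. *The price of instances with at most $T$ cache sizes is exactly $T$.*

*Proof.* For part 1, take one clock, $T=2^{N-1}$, and $L$ large. An $\alpha$-SI schedule has $\gamma\ge1/(\alpha N)$.

For part 2, take $N-k$ clocks. They can deviate to view $t$ together, so an $\alpha$-core schedule has $\gamma\ge(1-k/N)/\alpha$. Let $N$ and $L$ grow. For the upper bound, let $x^{\rm PF}_s$ be a 1-PF allocation for $C_s$. The schedule $x_t=\frac1T\sum_{s\le t}x^{\rm PF}_s$ is monotone and $T$-PF. ∎

### 3.2 A Guarantee That Depends Only on the Number of Tenants

Compensating one tenant creates windfalls for others, so it is not obvious that the price is finite for fixed $N$. We show that it is.

**Theorem 2.** *Let $A_N=2^{10N}(N!)^4$. Every instance has a monotone open schedule with $u_{t,i}\ge U^*_{t,i}/A_N$ for all $t$ and $i$. In particular, this schedule is $A_N$-PF.*

The proof eliminates a slowly changing tenant, as in Gaussian elimination. This creates negative utilities, so we prove a statement about signed vectors. Inequalities, maxima, minima and absolute values of vectors are coordinatewise. A sequence of vectors is *rising* if it is nonnegative and nondecreasing.

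**Lemma 2.** *Let $v_1,\dots,v_m\in\mathbb R^d$. Put $P_t=\operatorname{conv}\{0,v_1,\dots,v_t\}$ and $n_t=\max\{0,-v_1,\dots,-v_t\}$. There are vectors $p_t\in A_dP_t$ and a rising sequence $q_t\le A_dn_t$ such that $p_t+q_t$ is rising and $p_t+q_t\ge v_t$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Write $A=A_{d-1}$, $M=21Ad^2$ and $s_t=\max_{r\le t}|v_r|$.

**Epochs.** Cut $1,\dots,m$ into consecutive epochs. An epoch that starts at $\tau$ has *scale* $\sigma=s_\tau$. It is the longest interval throughout which some fixed coordinate $i$ satisfies $s_{t,i}\le2\sigma_i$. The next scale therefore exceeds $2\sigma$ in every coordinate.

Fix an epoch and a vector $O$ with $|O|\le\sigma$. Later, $O$ will be an old part of the solution that we discard.

**Elimination.** Choose $c\in\{v_1,\dots,v_\tau\}$ with $|c_i|=\sigma_i$. For $t$ in the epoch, write $v_t=v'_t+\theta_tc$ with $|\theta_t|\le2$ and $v'_{t,i}=0$. Then $-v'_t\le n_t+2\sigma$.

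Apply the induction hypothesis to the vectors $v'_t$ of this epoch, omitting coordinate $i$. It gives $p'_t$ and $q'_t\le A(n_t+2\sigma)$, which we extend by zero in coordinate $i$. Set
$$X_t=p'_t+2Ac,\qquad Y_t=q'_t+(2A+3)\sigma.$$
Expanding $p'_t$ shows that $X_t$ has nonnegative weights, totalling at most $A$ on the vectors $v_r$ and at most $4A$ on $c$. Hence $X_t\in5AP_t$. Moreover,
$$X_t-O+Y_t=(p'_t+q'_t)+2A(c+\sigma)+(\sigma-O)+2\sigma$$
is rising and at least $v'_t+2\sigma\ge v_t$. Since $n_\tau\le\sigma$, we also have $Y_t\le A(n_t-n_\tau)+8A\sigma$.

**Compensation.** We now replace most of $Y_t$ by a nonnegative combination of the given vectors. Split it into the rising sequences
$$Y'_t=\min\{Y_t,8A\sigma\},\qquad Y''_t=Y_t-Y'_t\le A(n_t-n_\tau).$$
Let $\lambda_t=\sum_{j:\sigma_j>0}Y'_{t,j}/\sigma_j\le8Ad$. Then $\lambda_t\sigma-Y'_t$ is rising.

For each coordinate $j$, pick a maximizer of that coordinate among $0,v_1,\dots,v_\tau$. Let $w\in2dP_\tau$ be twice the sum of these $d$ vectors. In coordinate $j$, its own maximizer is at least $\sigma_j-n_{\tau,j}$, and each of the others is at least $-n_{\tau,j}$. So $w\ge2\sigma-2dn_\tau$. The vector $b=\max\{\sigma-w,0\}$ thus satisfies
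$$b_j\le2d\sigma_j,\qquad b_j=0\ \text{ unless }\ \sigma_j<2dn_{\tau,j}.\tag{3}$$
Put $Z_t=X_t+\lambda_tw\in MP_t$ and $W_t=Y''_t+\lambda_tb$. Then $W_t$ is rising. The sequence
$$Z_t-O+W_t=(X_t-O+Y_t)+(\lambda_t\sigma-Y'_t)+\lambda_t(w+b-\sigma)\tag{4}$$
is rising and at least $v_t$.

**Joining the epochs.** Let $g=1+\lceil\log_2M\rceil$. In epoch $h$, take $O$ to be the final $Z$ of epoch $h-g$, or zero if there is no such epoch. Its absolute value is at most $M$ times the scale of epoch $h-g+1$. Hence $|O|\le M2^{-(g-1)}\sigma\le\sigma$, as required.

Let $p_t$ be $Z_t$ plus the final $Z$ of each of the previous $g-1$ epochs. Let $q_t$ be $W_t$ plus the final $W$ of every previous epoch. Then $q_t$ is rising. By telescoping, $p_t+q_t$ equals (4) plus the final values of (4) in all previous epochs. So it is rising and at least $v_t$.

It remains to bound the sizes. The terms $Y''$ in $q_t$ sum to at most $An_t$. Since scales double, the values of $\sigma_j$ below $2dn_{t,j}$ sum to at most $4dn_{t,j}$. By (3), the terms $\lambda b$ sum to at most $64Ad^3n_t$. Thus $q_t\le65Ad^3n_t\le A_dn_t$.

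Finally, $g\le7+2\log_2d+10d+4d\log_2d\le23d^2$. Therefore $gM\le2^{10}d^4A=A_d$, and $p_t\in gMP_t\subseteq A_dP_t$. ∎

*Proof of Theorem 2.* Apply Lemma 2 to the utility vectors of all configurations, listed in order of size. These are nonnegative, so $q_t=0$. Hence $p_t$ is rising and dominates every vector listed so far. Also, $p_t/A_N$ is the utility vector of an allocation over those configurations. Each set in $Q_0,\dots,Q_{T-1}$ is a prefix of the list, which gives the schedule. ∎

### 3.3 Utilities in {0,1}

This case is close to online allocation, and its upper bound is due to Banerjee et al. [3].

**Proposition 1.** *For open schedules, at most $N$ tenants and 0/1 utilities, the price is $\Theta(\log N)$.*

*Proof.* For 0/1 utilities and a unit budget, Theorem 2 of [3] gives an online algorithm that irrevocably assigns mass to arriving goods and is $2\ln(2N)$-PF. It does not use the number of goods, so the guarantee holds on every prefix. Feed it the configurations in order of size.

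For the lower bound, take a ladder with $T$ clock tenants and $L=2$. For each view, add a tenant who gets utility 1 from that view only. Monotonicity forces $x_t(s)\le x_{T-1}(s)$. The clocks form half the population, so the $\alpha$-core requires
$$\sum_{s\le t}2^{s-t}x_{T-1}(s)\ge1/(2\alpha)\qquad\text{for all }t.$$
Summing over $t$ gives $\alpha\ge T/4$. Lemma 1 converts this to a 0/1 instance with at most $2T2^T$ tenants and $\alpha\ge T/16$. ∎

## 4. Throttled Caches

Throttling restores sharing incentive. Cache each tenant's favorite configuration with probability $1/N$, and deliver exactly $U^*_{t,i}/N$. This *rotation* schedule is monotone, 1-SI and $N$-PF, but it ignores all benefits of sharing.

### 4.1 Lower Bounds

**Theorem 3.** *For throttled schedules, the core price is at least $(k+3)/8$ with $k$ tenants and $2^k$ cache sizes. In particular, the price for at most $N$ tenants lies between $(N+3)/8$ and $N$.*

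*Proof.* Take the counter with $T=2^k$ and no clocks. Given a monotone $\alpha$-core schedule, let $r_{t,j}=u_{t,j}/U^*_{t,j}$.

The sets $B_j(t)$ for $j\in J(t)$ are disjoint, so (1) gives $\sum_{j\in J(t)}r_{t,j}\le1+k/L$. If $j\notin J(t)$, then adding $2^j$ to $t$ sets bit $j$ and leaves $U^*_{t,j}$ unchanged. Monotonicity gives $r_{t,j}\le r_{t+2^j,j}$. For uniformly random $t$, it follows that
$$\mathbb E\sum_{j\notin J(t)}r_{t,j}\le\mathbb E\sum_{j\in J(t)}r_{t,j}\le1+k/L.\tag{5}$$

Suppose $t$ has $z$ zero bits. View $t$ is a favorite of all $z$ corresponding tenants. Any $m$ of them can deviate to it with probability $m/k$, so the $m$-th smallest of their values $r_{t,j}$ is at least $m/(\alpha k)$. Their sum is at least $z(z+1)/(2\alpha k)$.

Since $z$ is binomial, $\mathbb E[z(z+1)]=k(k+3)/4$. Now (5) gives
$$\alpha\ge\frac{k+3}{8(1+k/L)}.\tag{6}$$
Let $L$ grow. ∎

For PF, replacing bits by residue classes gives the correct leading constant.

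**Theorem 4.** *For $T\ge3$, there is a ladder on which every monotone throttled $\alpha$-PF schedule has $\alpha\ge\ln T-\ln\ln T-1$. It has at most $T^{2T+1}$ tenants and integer utilities at most $T^{2T}$.*

*Proof.* Let $D=\lfloor T/\ln T\rfloor$, $H=\sum_{d\le D}1/d$ and $L=T^2$. For each $d\le D$ and $r\in\mathbb Z_d$, create $(D!/d)^2$ tenants of type $(d,r)$. They get $L^s$ from view $s$ if $s\equiv r\pmod d$, and nothing otherwise. There are $(D!)^2H$ tenants, and type $(d,r)$ makes up a fraction $1/(d^2H)$ of them.

Let $\rho_{t,d}$ be the average of $u_{t,i}/L^t$ over the tenants of type $(d,t\bmod d)$. The PF inequality for view $t$ and convexity give $\sum_d1/(d^2\rho_{t,d})\le\alpha H$. By Cauchy–Schwarz,
$$\sum_{d\le D}\rho_{t,d}\ge H/\alpha.$$

Let $t\le T-D$. At index $t+d-1$, view $t$ is still the latest view that this type values. Monotonicity therefore gives $\rho_{t,d}\le x_{t+d-1}(t)+1/L$. Sum over all such $t$ and all $d$. No entry of any allocation appears twice, so
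$$(T-D+1)H/\alpha\le T+TD/L\le T+1.$$
Hence $\alpha\ge(1-1/\ln T)(\ln T-\ln\ln T)$, which implies the bound. ∎

### 4.2 A Matching Schedule

We use the minimax theorem to fix a distribution over deviations. At each cache size, we then play the deviations from that size and smaller ones, weighted inversely by their distance. Each tenant is throttled to the least utility that she will see from then on.

**Theorem 5.** *Every instance has a monotone throttled $\alpha$-PF schedule with*
$$\alpha\le\ln T+\ln\ln T+O(1)\qquad(T\ge3).$$
*If all nonzero utilities lie in $[1,R]$, there is also one with $\alpha\le(1+o(1))\ln\ln(NR)$ as $NR\to\infty$, regardless of $T$.*

*Proof.* Fix $\eta>0$ and let $K=1+\ln(1+1/\eta)$. Let $\mathcal U$ be the set of delivered utilities of monotone throttled schedules with $u_{t,i}\ge U^*_{t,i}/(NK)$. It is compact and convex, and it contains the rotation schedule. For $S\in Q_t$, the function
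$$f(u;t,S)=\frac1N\sum_i\frac{U_i(S)}{u_{t,i}}$$
is continuous and convex on $\mathcal U$. By the minimax theorem, it suffices to find, for each distribution on pairs $(t,S)$ with $S\in Q_t$, some $u\in\mathcal U$ with $\mathbb E f\le\alpha$.

**The response.** Write the distribution as nonnegative vectors $y_t$ on $Q_t$, with masses $\mu_t$ that sum to 1. Put $\mu[t,e]=\mu_t+\dots+\mu_e$. Let $\pi_e$ be the rotation allocation for $C_e$, and define
$$z_e=\pi_e+\sum_{t\le e}\frac{y_t}{\mu[t,e]+\eta}.$$
This vector is supported on $Q_e$, and
$$\|z_e\|\le1+\int_0^1\frac{ds}{s+\eta}=K.$$
Set $w_{t,i}=\min_{e\ge t}U_i(z_e)$. It is nondecreasing in $t$ and lies between $U^*_{t,i}/N$ and $U_i(z_t)$. Thus $u=w/K$ belongs to $\mathcal U$, with allocations $z_t/K$.

**One tenant's contribution.** Fix $i$, and write $w_t=w_{t,i}$ and $a_t=U_i(y_t)$. If $w_t=0$ then $a_t=0$, so we may ignore such indices.

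Consider an interval $I=[s,e]$ such that $e=T-1$ or $w_e<w_{e+1}$. The minimum that defines $w_e$ is then attained at $e$, so
$$w_e=U_i(z_e)\ge\frac{\sum_{t\in I}a_t}{\mu[s,e]+\eta}.$$
If also $w_e\le(1+\xi)w_s$ for some $\xi\ge0$, then
$$\sum_{t\in I}a_t/w_t\le(1+\xi)(\mu[s,e]+\eta).$$
Suppose that for every tenant, the indices with $w_t>0$ split into at most $\ell$ such intervals. Summing over intervals and averaging over tenants gives
$$\mathbb E f\le K(1+\xi)(1+\ell\eta).\tag{7}$$

**Choosing the intervals.** The maximal intervals on which $w_t$ is constant give $\xi=0$ and $\ell=T$. Taking $\eta=1/(T\ln T)$ in (7) proves the first bound.

For the second bound, every positive $w_t$ lies in $[1/N,KR]$. Group the indices by $\lfloor\log_{1+\xi}(Nw_t)\rfloor$. This gives $\ell\le1+\log_{1+\xi}(NRK)$. Put $\lambda=\ln\ln(NR)$, $\xi=1/\lambda$ and $\eta=1/(\lambda^2\ln(NR))$. Then $K=\lambda+O(\log\lambda)$ and $\ell\eta=O(1/\lambda)$. So (7) is $\lambda+O(\log\lambda)$. ∎

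### 4.3 Tight Prices

**Corollary 2.** *Consider throttled schedules.*

1. *For at most $T$ cache sizes, the core price is $\Theta(\log T)$ and the PF price is $(1+o(1))\ln T$.*
2. *For at most $N$ tenants with 0/1 utilities, the core price is $\Theta(\log\log N)$ and the PF price is $(1+o(1))\ln\ln N$.*

*Proof.* Theorem 5 gives the upper bounds. Theorems 3 and 4 give the lower bounds in part 1.

For the core in part 2, use (6) with $L=k$ and apply Lemma 1. The result has at most $k^{2^{k-1}+1}$ tenants and core price at least $(k+3)/64$. We can take $k=\Theta(\log\log N)$.

For PF, apply Lemma 1 to Theorem 4. The result has at most $T^{4T+1}$ tenants. The largest admissible $T$ satisfies $\ln T=(1-o(1))\ln\ln N$. ∎

### 4.4 Discussion

**Approximate monotonicity.** Suppose an $\alpha$-core schedule never lets a utility fall below $1/\beta$ times its value at a smaller cache size. Delivering $\max_{s\le t}u_{s,i}/\beta$ gives a monotone throttled $\alpha\beta$-core schedule. The lower bounds for throttled schedules therefore apply to the product $\alpha\beta$.

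**Spare capacity.** A ladder packs many cache sizes into a narrow range. To measure how much this matters, restrict the deviations in Definition 2 to configurations that fit in $C_t/(1+\epsilon)$.

**Corollary 3.** *For throttled schedules and utilities that are nondecreasing under inclusion, the price with this restriction is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* For the lower bound, let $T$ be the largest power of two that is at most $1/(4\epsilon)$. Use Theorem 3 with cache sizes $C_t=T+t+1/2$. The same configurations fit in $C_t$ and in $C_t/(1+\epsilon)$, so its proof applies unchanged.

For the upper bound, round each cache size down to a power of $1+\epsilon$. Every band $[2^b,2^{b+1})$ contains $O(1/\epsilon)$ rounded sizes. Theorem 5 gives an $O(\log(1/\epsilon))$-PF schedule for each band separately. At a size in band $b$, choose uniformly among three options, ignoring empty bands:

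- the allocation for the current size;
- the last allocation of band $b-1$;
- the union of independent draws from the last allocations of all bands up to $b-2$.

The union has size less than $2^b$, so it fits. Each tenant can now be delivered one third of her largest scheduled utility so far. This is monotone and loses a factor of 3. ∎

**Summary of prices.** Every entry of Table 2 holds for both the core and PF.

| Instances | Open | Throttled |
|---|---|---|
| At most $N$ tenants | between $2^{N-1}/N$ and $N^{O(N)}$ | $\Theta(N)$ |
| At most $T$ cache sizes | $T$ | $\Theta(\log T)$ |
| At most $N$ tenants, 0/1 utilities | $\Theta(\log N)$ (upper bound from [3]) | $\Theta(\log\log N)$ |

*Table 2: The price of cache monotonicity.*

## 5. Related Work

**Cache sharing.** The allocation model and the randomized core are from ROBUS [1]. FairRide [2] blocks cache accesses to obtain strategyproofness, and Bei, Lu and Suksompong [4] study blocking for shared divisible resources. We use the same ability for monotonicity. That more memory can hurt a paging algorithm goes back to Bélády, Nelson and Shedler [5].

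**Resource monotonicity.** The axiom is classical in bargaining [6] and fair division. Moulin and Thomson [7] show that it conflicts with fair shares when Pareto efficiency is required. Related impossibilities for bads [8] and indivisible goods [9] also assume efficiency. For divisible private goods with additive utilities, the Nash rule is monotone [8, 10]. Theorem 1 needs no efficiency assumption, and its violation is exponential. We know of no earlier approximation bounds for monotone schedules in this model.

**Online public goods.** The closest quantitative work is by Banerjee et al. [3]. They prove tight PF bounds for online allocation of a unit budget: $\Theta(\log N)$ for 0/1 utilities, $\Theta(T)$ for $T$ goods, and $\Theta(\log T)$ with predictions of total values. Our clock tenants and the cyclic shifts in Lemma 1 use the same devices as their lower bounds.

Their hardness comes from an unknown future and irrevocable investments, and their guarantee with predictions concerns the final allocation. Our schedules know the future and may move all probability at every step, but must be fair at every size. The $\Theta(\log\log N)$ price lies exponentially below their online bound for 0/1 utilities. Minimax arguments for approximate PF were used earlier by Ebadian et al. [11].

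## 6. Conclusion

The fairness guarantee of ROBUS cannot be combined with a promise that upgrades are harmless. In an open cache, that promise costs an exponential factor even in sharing incentive. Throttling restores sharing incentive, and we have determined its remaining cost for the core in terms of tenants, cache sizes and spare capacity.

One asymptotic gap remains in Table 2: we do not know whether the open price for $N$ tenants is $2^{O(N)}$. The leading constants for the throttled core are also open.
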